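# A single transformation for all norms: detection thresholds of lasso-type estimators in small dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a full-rank linear Gaussian model, Tardivel, Servien and Concordet estimate the active set by applying the lasso to an orthogonalised design. They select the orthogonalising transformation by minimising a norm of the $p$ detection thresholds. We ask how much the choice of this norm matters. For every design, we build a transformation that is almost optimal coordinate by coordinate: at level $5\%$, no competitor gains one standard error on more than $8.2\%$ of the variables. We then determine the price of using one transformation for all norms. In the worst design, and in units of standard error, this price is $\sqrt{\log\log p}-z_{1-\alpha/2}+o(1)$ for the $L^q$ norms and $\sqrt{2\log\log p}-z_{1-\alpha/2}+o(1)$ for all symmetric norms. The max-$t$ rule, and the optimum for any fixed $L^q$ norm, can pay $(1-o(1))\sqrt{2\log p}$.

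**Keywords:** Lasso, Active set estimation, Detection thresholds, Simultaneous confidence intervals, Gaussian concentration.

## 1 Introduction

Suppose that we observe
$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma),$$
where the $n\times p$ matrix $X$ has rank $p$ and $\Gamma$ is known and invertible. We call the pair $(X,\Gamma)$ a design. The maximum likelihood estimator $\hat\beta^{\rm mle}$ has variance $\Sigma=(X^T\Gamma^{-1}X)^{-1}$, and $\sigma=(\sigma_1,\dots,\sigma_p)$ denotes its standard errors.

To estimate the active set $\{i:\beta_i^*\ne0\}$, Tardivel, Servien and Concordet (hereafter TSC) use the set $G$ of $n\times n$ matrices $U$ such that $(UX)^TUX={\rm diag}(d_1,\dots,d_p)$ with all $d_i>0$. The lasso computed from $(UY,UX)$ selects $i$ when $d_i|\hat\beta_i^{\rm ols}(U)|>\lambda$, where $\hat\beta^{\rm ols}(U)$ is the least squares estimator of the transformed model. They take for $\lambda$ the $1-\alpha$ quantile $\lambda_0(U)$ of $\max_i d_i|\hat\beta^{\rm ols}_i(U)-\beta_i^*|$, which bounds the probability of a false detection by $\alpha$. With probability at least $1-\eta$, the lasso then selects every $i$ for which $|\beta_i^*|$ exceeds the detection threshold
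$$c_i(U)=\lambda_0(U)/d_i+b\,{\rm se}(\hat\beta_i^{\rm ols}(U)),\qquad b=z_{1-\eta/p}.$$
Here $z_a$ is the $a$ quantile of $\mathcal N(0,1)$. We fix $\alpha,\eta\in(0,1/2]$.

Given an $L^q$ norm, TSC construct a transformation $U_q$ that minimises $\|c(U)\|_q$. Their simulations show that $U_1$ and $U_\infty$ give different thresholds. A practitioner seldom has a reason to prefer one norm, so we ask:

> Is there one transformation that is nearly optimal for all norms, or even for almost every variable separately?

For a family $\mathcal F$ of norms, define the regret of $U$, in units of standard error, by
$$R(U,\mathcal F)=\sup_{\phi\in\mathcal F}\ \frac{\phi(c(U))-\inf_{U'\in G}\phi(c(U'))}{\phi(\sigma)}.$$
We study the family $\mathcal F_L$ of $L^q$ norms, $1\le q\le\infty$. We also study the family $\mathcal F_{\rm sym}$ of symmetric norms, which are those invariant under permutations and sign changes. Our proofs only use $0\le b=O(\sqrt{\log p})$. With $b=0$, they apply to the half-lengths of simultaneous confidence intervals.

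Optimal procedures for one given criterion have been studied by Spjøtvoll (1972) and Rosset et al. (2018) in multiple testing, and by Freyberger and Rai (2018) for confidence rectangles. The closest work on an unknown criterion is Montiel Olea and Plagborg-Møller (2019). They show that the max-$t$ rectangle, which has a common standardised cut-off, minimises the worst ratio to the optimum over all increasing losses that are homogeneous of degree one. That class contains losses that look at a single coordinate, and the ratio can be of order $\sqrt{\log p}$. For symmetric norms we reach a different conclusion. The max-$t$ rule can still lose order $\sqrt{\log p}$, whereas another rectangle never loses more than order $\sqrt{\log\log p}$.

Several ideas are borrowed from other fields. Optimising all norms at once through majorisation is familiar in scheduling (Azar et al., 2004; Goel and Meyerson, 2006). Our cut-offs solve a semi-discrete transport problem, as in Aurenhammer et al. (1998). Theorem 1 is an analogue of competitive optimality in coding (Cover, 1991), and the sum in Lemma 2 is modelled on that of Shtarkov (1987).

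Section 2 treats orthogonal columns, where the regret stays bounded. Section 3 contains the two main theorems, which hold for every design. Section 4 compares the resulting transformations with the usual ones. Proofs are in the appendix.

## 2 Orthogonal-columns case

We first fix notation for a general design. Let $\xi_i=(\hat\beta_i^{\rm mle}-\beta_i^*)/\sigma_i$ and
$$\mathcal T=\{t\in(0,\infty)^p:\ \mathbb P(\forall i,\ |\xi_i|\le t_i)\ge1-\alpha\}.$$
For $t\in\mathcal T$, let $U(t)\in G$ be the matrix whose first $p$ rows are ${\rm diag}((\sigma_it_i)^{-1/2})\,\Sigma X^T\Gamma^{-1}$ and whose other rows vanish. Choosing a transformation amounts to choosing cut-offs $t\in\mathcal T$, with detection thresholds $\sigma_i(t_i+b)$ (Lemma A in the appendix).

Let $\Phi$ be the standard normal distribution function, $F=2\Phi-1$ and $z_*=z_{1-\alpha/2}$. The Šidák (1967) cut-off for $x$ tests is
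$$s(x)=F^{-1}\big((1-\alpha)^{1/x}\big)=\sqrt{2\log x}+o(1)\qquad(x\to\infty).$$

In this section $\Sigma$ is diagonal, as happens when $X$ has orthogonal columns and the noise is white.

**Proposition 1** *Assume that $\Sigma$ is diagonal and that $\sigma_1\ge\dots\ge\sigma_p$.*

*1) For every $U\in G$ and $u<s(p)-z_*$, there exist $U'\in G$ and $i$ such that $c_i(U')\le c_i(U)-u\sigma_i$.*

*2) Let $a_i=\frac{\log2}{\log(i+1)}-\frac{\log 2}{\log(i+2)}$ and $t_i=s(1/a_i)$. Then $t\in\mathcal T$, and $R(U(t),\mathcal F_{\rm sym})$ is bounded by a constant depending only on $\alpha$.*

Thus, for $p\ge2$, no transformation is best for every variable, but ranking the standard errors is enough to serve all symmetric norms. We shall see that dependence does not asymptotically worsen the first phenomenon, while it makes the regret unbounded.

## 3 General case

The design is now arbitrary. When some $|\xi_i|$ exceeds its cut-off, we charge the error to the variable with the largest excess. This defines the disjoint events
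$$E_i(t)=\Big\{|\xi_i|-t_i>\max\big(0,\ \max_{j\ne i}(|\xi_j|-t_j)\big)\Big\}.$$
A weight vector is a vector $\mu$ with positive entries summing to one. We write $\mu(J)=\sum_{i\in J}\mu_i$.

**Proposition 2** *For each weight vector $\mu$, there is a unique $t^\mu\in\mathbb R^p$ such that $\mathbb P(E_i(t^\mu))=\alpha\mu_i$ for all $i$. It minimises the convex function*
$$\Psi(t)=\mathbb E\max\big(0,\ \max_i(|\xi_i|-t_i)\big)+\alpha\sum_i\mu_it_i$$
*and depends continuously on $\mu$. Moreover,*
$$\mathbb P(\forall i,\ |\xi_i|\le t_i^\mu)=1-\alpha\qquad\text{and}\qquad z_*\le t_i^\mu\le z_{1-\alpha\mu_i/2}.\tag{1}$$

Set $U^\mu=U(t^\mu)$ and $c^\mu=c(U^\mu)$, so that $c_i^\mu=\sigma_i(t_i^\mu+b)$. The gain of a competitor $U\in G$ on variable $i$ is
$$g_i(U)=\big(c_i^\mu-c_i(U)\big)/\sigma_i.$$
The first theorem says that large gains are confined to sets of small weight, however much the competitor gives up elsewhere.

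**Theorem 1** *There is a nonincreasing function $h:(0,1]\to[0,\infty)$, depending only on $\alpha$, such that*
$$h(m)\le z_{1-\alpha m}-z_{1-\alpha},\qquad h(m)=\sqrt{2\log(1/m)}-z_*+o(1)\quad(m\to0),\tag{2}$$
*and with the following property. For every design, every weight vector $\mu$, every $U\in G$ and every nonempty $J\subset\{1,\dots,p\}$,*
$$\min_{i\in J}g_i(U)\le h(\mu(J)).$$
*In particular, $\mu\{i:g_i(U)\ge u\}\le(1-\Phi(z_{1-\alpha}+u))/\alpha$ for all $u\ge0$.*

Take uniform weights and $\alpha=0.05$. No competitor gains one standard error on more than $8.2\%$ of the variables, or two standard errors on more than $0.27\%$. Proposition 1, with $m=1/p$, shows that no other choice of transformation could improve the expansion in (2).

Theorem 1 does not settle the question for norms, because a norm such as $L^\infty$ may depend only on the exceptional variables. The weights have to be adapted to the design. Write $H_p=1+\frac12+\dots+\frac1p$, and let $R_p(\mathcal F)$ be the supremum of $\inf_{U\in G}R(U,\mathcal F)$ over all designs with $p$ columns.

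**Theorem 2** *1) For every design, there is a weight vector $\mu$ such that*
$$R(U^\mu,\mathcal F_{\rm sym})\le\frac{H_p}{\alpha}\,\Phi'(z_{1-\alpha/H_p})-z_{1-\alpha}.\tag{3}$$
*2) As $p\to\infty$,*
$$R_p(\mathcal F_L)=\sqrt{\log\log p}-z_*+o(1),\qquad R_p(\mathcal F_{\rm sym})=\sqrt{2\log\log p}-z_*+o(1).$$

At level $0.05$, the bound (3) is less than $1$ for $p=36$, the size of the metabolite library of TSC. It is less than $1.4$ for $p=10^6$. Every threshold is at least $\sigma_i(z_*+b)$, and $b=z_{1-\eta/p}\sim\sqrt{2\log p}$. Hence the ratio of $\phi(c^\mu)$ to its optimal value tends to one, uniformly over designs and symmetric norms.

Two lemmas carry the proofs. The first one constructs $h$.

**Lemma 1** *Let $h(m)$ be the supremum of the $u\ge0$ for which some even $1$-Lipschitz function $f$ of a standard Gaussian vector, in any finite dimension, satisfies*
$$\mathbb P(f>0)\le\alpha\qquad\text{and}\qquad\mathbb P(f>u)\ge\alpha m.$$
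*Then $h$ is nonincreasing and satisfies (2).*

The inequality in (2) is Gaussian isoperimetry. The expansion replaces $z_{1-\alpha}$ by $z_{1-\alpha/2}$ and needs the symmetry of $f$. Barchiesi and Julin (2020) proved that slabs minimise Gaussian perimeter among symmetric sets of measure close enough to one. Lemma 1 only concerns large distances, but it holds for every $\alpha\le1/2$.

The second lemma selects the weights. For $S\ge1$, put
$$r(S)=\int_0^1h(v/S)\,dv.$$

**Lemma 2** *Let $\mathcal F\subset\mathcal F_{\rm sym}$ contain the $L^1$ norm. Assume that at each $x\in(0,\infty)^p$ one can choose subgradients $w^\phi\in\partial\phi(x)$, $\phi\in\mathcal F$, such that*
$$\sum_{i=1}^p\ \sup_{\phi\in\mathcal F}\frac{\sigma_iw_i^\phi}{\phi(\sigma)}\le S.\tag{4}$$
*Then $R(U^\mu,\mathcal F)\le r(S)$ for some weight vector $\mu$.*

The subgradients at $c^\mu$ indicate which variables matter to each norm. These variables need enough weight, but changing the weights moves $c^\mu$. We resolve this with a fixed point.

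The fixed point need not be computed. Let $\phi_k(x)$ be the sum of the $k$ largest $|x_i|$. The proof of Theorem 2 shows that the regret for $\mathcal F_{\rm sym}$ equals the regret for $\{\phi_1,\dots,\phi_p\}$. The set $\mathcal T$ is convex, by log-concavity of Gaussian measures. A transformation of minimal regret is therefore obtained from $p+1$ convex programs: one for each $\phi_k$, and one for the largest of the $p$ regrets.

## 4 Comparison with other transformations

### 4.1 Comparison with the norm-optimal and max-$t$ transformations

The max-$t$ transformation is $U(\tau,\dots,\tau)$, where $\tau$ is the $1-\alpha$ quantile of $\max_i|\xi_i|$.

**Proposition 3** *Let $U$ be the max-$t$ transformation, or $U_q$ for a fixed $q\in[1,\infty]$. There are designs with $\sigma_1=\dots=\sigma_p=1$ for which*
$$R(U,\mathcal F_L)\ge(1-o(1))\sqrt{2\log p}.$$

The choice of norm therefore matters even when all standard errors are equal, and no fixed $q$ approaches the bounds of Theorem 2.

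Theorem 1 nevertheless gives some support to $U_1$, which TSC recommend. Take $\mu=\sigma/\|\sigma\|_1$. Lemma B in the appendix gives $\sum_i(c_i^\mu-c_i(U_1))_+\le r(1)\|\sigma\|_1$. Since $\|c(U_1)\|_1\le\|c^\mu\|_1$, it follows that
$$\|c(U_1)-c^\mu\|_1\le2r(1)\|\sigma\|_1.$$
At level $0.05$ we have $2r(1)<0.84$. In every design, $U_1$ is thus close on average to a transformation covered by Theorem 1.

### 4.2 Comparison with the Bonferroni procedure

Testing the components of $\hat\beta^{\rm mle}$ with a Bonferroni correction gives the thresholds $c_i^{\rm mle}=\sigma_i(z_{1-\alpha/2p}+b)$. TSC prove that $U_q$ improves on them in $L^q$ norm. With uniform weights, (1) gives the coordinatewise inequality $c_i^\mu\le c_i^{\rm mle}$.

## 5 Conclusions

The norm in the construction of TSC can be dispensed with at a small and exactly known cost. Sharing the probability of a false detection among the variables gives thresholds that can be substantially lowered for only a small fraction of them. With shares adapted to the design, these thresholds are nearly optimal for all symmetric norms at once.

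As in TSC, the variance is known and optimality is relative to $G$. The designs giving the lower bounds in Theorem 2 have strong correlations and very unequal standard errors. Proposition 1 shows that the regret can be much smaller for particular designs.

## 6 Appendix

We use three standard facts on symmetric norms (Bhatia, 1997, Chapters II and IV).

- They are increasing functions of $|x_1|,\dots,|x_p|$.
- If $\phi_k(x)\le\phi_k(y)$ for all $k$, then $\phi(x)\le\phi(y)$ for every symmetric norm (Fan dominance).
- For nonnegative $x,y$, the symmetric norms of $(x_iy_i)_i$ are smallest, among rearrangements, when $x$ and $y$ are oppositely ordered.

The next lemma is contained in the proofs of Lemmas 1 and 2 of TSC.

**Lemma A** *For each $U\in G$ there is $t\in\mathcal T$ with $c_i(U)\ge\sigma_i(t_i+b)$ for all $i$. For each $t\in\mathcal T$ we have $c_i(U(t))\le\sigma_i(t_i+b)$, with equality if $\mathbb P(\forall i,\ |\xi_i|\le t_i)=1-\alpha$.*

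**Proof** The Gauss–Markov theorem gives ${\rm var}(\hat\beta^{\rm ols}(U))\succeq\Sigma$. Reducing the variance of a centred Gaussian vector cannot decrease the probability of a symmetric convex set (Anderson, 1955). Hence $t_i=\lambda_0(U)/(d_i\sigma_i)$ satisfies the first claim.

For $U(t)$, we have $d_i=1/(\sigma_it_i)$ and $\hat\beta^{\rm ols}=\hat\beta^{\rm mle}$. So $\lambda_0$ is the $1-\alpha$ quantile of $\max_i|\xi_i|/t_i$. It is at most $1$, and equals $1$ in the stated case. □

**Proof (Proposition 1)** Let $t'\in\mathcal T$, with ordered entries $t'_{(1)}\le\dots\le t'_{(p)}$. By independence, $F(t'_{(j)})^j\ge1-\alpha$, so $t'_{(j)}\ge s(j)$.

By Lemma A, every $U$ therefore has an index $i$ with $c_i(U)\ge\sigma_i(s(p)+b)$. For $\delta>0$, a vector equal to $z_*+\delta$ at $i$ and large enough elsewhere belongs to $\mathcal T$. This proves 1).

The same inequalities and the rearrangement fact give
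$$\phi(c(U'))\ge\phi\big((\sigma_i(s(i)+b))_i\big)$$
for every $U'\in G$ and every symmetric norm. The vector $t$ of 2) is in $\mathcal T$ because $\sum_ia_i\le1$. Its regret is thus at most $\sup_{i\ge1}|s(1/a_i)-s(i)|$. This is finite: $1/a_i\sim i(\log i)^2/\log2$, so the difference tends to zero. □

**Proof (Proposition 2)** With $m=\min_it_i$, and since $\alpha\le1/2$,
$$\Psi(t)\ge\max(0,-m)+\alpha m+\alpha\sum_i\mu_i(t_i-m)\ge\alpha|m|+\alpha\sum_i\mu_i(t_i-m).$$
So $\Psi$ has a minimiser. Ties have probability zero because $\Sigma$ is invertible. Hence $\Psi$ is differentiable, with $\partial_i\Psi(t)=\alpha\mu_i-\mathbb P(E_i(t))$, and its minimisers are exactly the solutions of the stated equations.

For any solution $t$, the union of the $E_i(t)$ is almost surely $\{\exists i:|\xi_i|>t_i\}$. This event has probability $\alpha$, and $\alpha\mu_i\le\mathbb P(|\xi_i|>t_i)\le\alpha$. This gives (1).

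Suppose that $t\ne t'$ are two solutions. After exchanging them if necessary, an index $i$ maximising $t_i-t_i'$ satisfies $t_i>t_i'$. Then $E_i(t)\subset E_i(t')$. The difference contains
$$\{t_i'<|\xi_i|<t_i,\ \ |\xi_j|<t_j'\text{ for all }j\ne i\},$$
which has positive probability. This is a contradiction. Continuity in $\mu$ follows from uniqueness, the bounds (1) and the continuity of $t\mapsto\mathbb P(E_i(t))$. □

**Proof (Lemma 1)** Monotonicity is immediate. By Gaussian isoperimetry (Borell, 1975), a $1$-Lipschitz function with $\mathbb P(f>0)\le\alpha$ satisfies
$$\mathbb P(f>u)\le1-\Phi(z_{1-\alpha}+u),\qquad u\ge0.\tag{5}$$
This gives the inequality in (2), and also $\mathbb Ef\le1$. The function $f(x)=|x|-z_*$ on $\mathbb R$ gives $h(m)\ge z_{1-\alpha m/2}-z_*$, which is the lower half of the expansion.

Suppose that the upper half fails. Then there are $\delta>0$ and a sequence of admissible triples $(m,f,u)$ with $m\to0$ and $u\ge\sqrt{2\log(1/m)}-z_*+\delta$. We omit the index of the sequence. Define $\rho\ge0$ by $\mathbb P(f>u)=e^{-\rho^2/2}$. By (5),
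$$u\le\rho\le\sqrt{2\log(1/(\alpha m))}=\sqrt{2\log(1/m)}+o(1).$$
Along a subsequence, therefore, $\rho\to\infty$ and $\rho-u\to\zeta\in[0,z_*)$.

We use Föllmer's drift (Föllmer, 1985; Lehec, 2013). If $\psi$ is a bounded probability density with respect to the standard Gaussian measure, there is a filtered probability space carrying a Brownian motion $B$ and an adapted process $v$ with the following properties. We have $\mathbb E\int_0^1\|v_s\|^2ds<\infty$. With $W=\int_0^1v_s\,ds$, the vector $B_1+W$ has density $\psi$ with respect to the Gaussian measure. Finally, almost surely,
$$\log\psi(B_1+W)=M+\frac12\int_0^1\|v_s\|^2ds,\qquad M=\int_0^1\langle v_s,dB_s\rangle.$$
This is Girsanov's theorem for the Wiener measure weighted by $\psi$ of the endpoint.

*Step 1: the drift is almost constant.* Take $\psi=e^{\rho^2/2}\mathbf 1_{\{f>u\}}$ and put $V=\int_0^1\|v_s-W\|^2ds$. Then $f(B_1+W)>u$ almost surely, and
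$$\|W\|^2=\rho^2-2M-V,\qquad \mathbb EM=0,\qquad\mathbb EM^2=\rho^2.\tag{6}$$
Since $\|W\|\le(\|W\|^2+\rho^2)/(2\rho)$, we obtain
$$f(B_1)\ge u-\|W\|\ge u-\rho+\frac M\rho+\frac V{2\rho}.\tag{7}$$
Taking expectations gives $\mathbb EV=O(\rho)$. There is thus a deterministic time $\theta\in(0,\rho^{-1/2})$ with
$$\mathbb E\|v_\theta-W\|^2\le\rho^{1/2}\,\mathbb EV=o(\rho^2).$$
It follows that $\mathbb E\int_0^1\|v_s-v_\theta\|^2ds=o(\rho^2)$. By (6), we also have $\|v_\theta\|/\rho\to1$ in $L^2$.

*Step 2: a one-sided bound.* Let $D=B_1-B_\theta$, which is independent of $(B_\theta,v_\theta)$, and let $N=\langle v_\theta,D\rangle/\rho$. Then $N$ converges in law to $\mathcal N(0,1)$. By Itô's isometry,
$$\mathbb E(M/\rho-N)^2\le\frac2{\rho^2}\,\mathbb E\int_0^1\|v_s-v_\theta\|^2ds+\frac{2\theta}{\rho^2}\,\mathbb E\|v_\theta\|^2\longrightarrow0.$$
Hence (7) gives $(N-\zeta-f(B_\theta+D))_+\to0$ in probability.

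*Step 3: reflection.* Replacing $D$ by $-D$ preserves the law of $(B_\theta,v_\theta,D)$. Since $f$ is even, we get
$$(-N-\zeta-f(D-B_\theta))_+\to0\quad\text{in probability}.$$
Given $D$, the map $y\mapsto f(D+y)-f(D-y)$ is odd and $2$-Lipschitz. The Gaussian Poincaré inequality then gives
$$\mathbb E\big(f(D+B_\theta)-f(D-B_\theta)\big)^2\le4\theta\longrightarrow0.$$
Together with Step 2, this shows that $(|N|-\zeta-f(B_1))_+\to0$ in probability. Therefore
$$1-\alpha\le\limsup\mathbb P(f(B_1)\le0)\le F(\zeta)<1-\alpha,$$
a contradiction. □

**Proof (Theorem 1)** Let $u=\min_{i\in J}g_i(U)$, which we may assume nonnegative. Let $t\in\mathcal T$ be associated with $U$ by Lemma A. Then $t_i\le t_i^\mu-u$ for $i\in J$.

Write $\xi_i=\langle e_i,Z\rangle$, with $Z$ standard Gaussian and $e_i$ unit vectors. The function $f(Z)=\max_i(|\langle e_i,Z\rangle|-t_i)$ is even and $1$-Lipschitz, and $\mathbb P(f>0)\le\alpha$. For $i\in J$, the event $E_i(t^\mu)$ implies $f>u$. These events are disjoint, so $\mathbb P(f>u)\ge\alpha\mu(J)$. Thus $u\le h(\mu(J))$, with $h$ as in Lemma 1. The last assertion of the theorem follows from the inequality in (2). □

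**Lemma B** *If $0\le a_i\le S\mu_i$ and $\sum_ia_i\le1$, then $\sum_ia_i\,g_i(U)_+\le r(S)$ for every $U\in G$. Moreover,*
$$r(S)\le\frac S\alpha\Phi'(z_{1-\alpha/S})-z_{1-\alpha},\qquad r(S)\le\sqrt{2\log S}-z_*+o(1)\quad(S\to\infty).\tag{8}$$

**Proof** Let $m(u)=\mu\{i:g_i(U)\ge u\}$. By Theorem 1, $m(u)\ge v/S>0$ implies $u\le h(v/S)$. Hence
$$\sum_ia_i\,g_i(U)_+\le\int_0^\infty\min(1,Sm(u))\,du=\int_0^1\!\!\int_0^\infty\mathbf 1_{\{m(u)\ge v/S\}}\,du\,dv\le r(S).$$
The bounds (8) follow from (2), together with
$$\int_0^1z_{1-av}\,dv=\frac{\Phi'(z_{1-a})}a\qquad\text{and}\qquad\int_0^1\sqrt{2\log(S/v)}\,dv\le\sqrt{2\log S+2}.\quad\square$$

**Proof (Lemma 2)** For $x\in(0,\infty)^p$, let $\mathcal M(x)$ be the set of probability vectors $\nu$ such that every $\phi\in\mathcal F$ has a subgradient $w\in\partial\phi(x)$ with
$$\sigma_iw_i\le S\nu_i\,\phi(\sigma)\quad\text{for all }i.\tag{9}$$
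Normalising the summands of (4) gives an element of $\mathcal M(x)$. The set $\mathcal M(x)$ is convex because each $\partial\phi(x)$ is convex. The correspondence $\mathcal M$ has a closed graph because each $\partial\phi$ is bounded and has a closed graph. Condition (9) for the $L^1$ norm shows that $\mathcal M(x)$ lies in the compact convex set
$$\Delta=\Big\{\nu:\ \sum_i\nu_i=1,\ \ \nu_i\ge\sigma_i/(S\|\sigma\|_1)\text{ for all }i\Big\}.$$
By Proposition 2, the map $\mu\mapsto c^\mu$ is continuous from $\Delta$ to $(0,\infty)^p$. Kakutani's fixed point theorem therefore gives $\mu\in\Delta$ with $\mu\in\mathcal M(c^\mu)$.

Fix $\phi\in\mathcal F$, and take $w\in\partial\phi(c^\mu)$ satisfying (9) with $\nu=\mu$. Monotonicity of $\phi$ gives $w\ge0$. Since $w$ is a subgradient of a norm, $\langle w,\sigma\rangle\le\phi(\sigma)$. So Lemma B applies to $a_i=\sigma_iw_i/\phi(\sigma)$. For every $U\in G$,
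$$\phi(c^\mu)-\phi(c(U))\le\langle w,c^\mu-c(U)\rangle=\phi(\sigma)\sum_ia_ig_i(U)\le r(S)\,\phi(\sigma).\quad\square$$

The lower bounds use *block designs*. In such a design the indices are partitioned into blocks. Different blocks of $\xi$ are independent, and the correlations within a block all equal some $\varrho\in[0,1)$. Any standard errors can be prescribed, by taking $X=\Sigma^{-1/2}$ and $\Gamma=I_p$. If $t$ takes the value $x_l$ on block $l$ and $\prod_lF(x_l)>1-\alpha$, then $t\in\mathcal T$ once $\varrho$ is close enough to $1$.

**Proof (Theorem 2)** *Upper bound for symmetric norms.* We apply Lemma 2 to $\{\phi_1,\dots,\phi_p\}$. Given $x$, choose a permutation $\pi$ with $x_{\pi(1)}\ge\dots\ge x_{\pi(p)}$. The indicator of $\{\pi(1),\dots,\pi(k)\}$ is a subgradient of $\phi_k$ at $x$. Write $\sigma^\downarrow$ for the decreasing rearrangement of $\sigma$. Since $1/\phi_j(\sigma)$ decreases with $j$, the sum (4) is
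$$\sum_{j=1}^p\frac{\sigma_{\pi(j)}}{\phi_j(\sigma)}\le\sum_{j=1}^p\frac{\sigma^\downarrow_j}{\phi_j(\sigma)}\le H_p.$$

Now suppose that $U$ has regret $r$ for $\{\phi_1,\dots,\phi_p\}$. For every $U'\in G$ and every $k$, we have $\phi_k(c(U))\le\phi_k(c(U')^\downarrow+r\sigma^\downarrow)$. Fan dominance gives $\phi(c(U))\le\phi(c(U'))+r\phi(\sigma)$ for every symmetric norm. The two families therefore have the same regret, and $R(U^\mu,\mathcal F_{\rm sym})\le r(H_p)$ for some $\mu$. By (8), this proves (3) and the upper bound on $R_p(\mathcal F_{\rm sym})$.

*Upper bound for $L^q$ norms.* Let $Q=(\log p)^2$ and first restrict to $1\le q\le Q$. For $x\in(0,\infty)^p$, put $\pi_i^x(q)=x_i^q/\|x\|_q^q$. Let $\mathsf v(q)$ be the variance of $\log x_i$ under the distribution $\pi^x(q)$. Differentiation gives
$$\sum_i\Big(\frac d{dq}\pi_i^x(q)\Big)_+\le\frac12\sqrt{\mathsf v(q)},\qquad\frac d{dq}\Big(-\sum_i\pi_i^x(q)\log\pi_i^x(q)\Big)=-q\,\mathsf v(q).$$
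Entropy lies in $[0,\log p]$, so $\int_1^Qq\,\mathsf v(q)\,dq\le\log p$. By the Cauchy–Schwarz inequality,
$$\sum_i\sup_{1\le q\le Q}\pi_i^x(q)\le1+\frac12\int_1^Q\sqrt{\mathsf v(q)}\,dq\le1+\frac12\sqrt{\log p\,\log Q}.$$
The gradient $w$ of the $L^q$ norm at $x$ satisfies
$$\frac{\sigma_iw_i}{\|\sigma\|_q}=\pi_i^\sigma(q)^{1/q}\,\pi_i^x(q)^{1-1/q}\le\pi_i^\sigma(q)+\pi_i^x(q).$$
So (4) holds with $S=2+\sqrt{\log p\,\log Q}$. Lemma 2 and (8) give a weight vector $\mu$ whose regret for these norms is at most
$$r(S)\le\sqrt{\log\log p}-z_*+o(1).$$

For $q>Q$ we have $\|x\|_q\le\|x\|_Q\le\kappa\|x\|_q$, where $\kappa=e^{1/\log p}$. Therefore
$$\|c^\mu\|_q\le\kappa\Big(\inf_U\|c(U)\|_q+r(S)\|\sigma\|_q\Big).$$
By (1) with uniform weights, the infimum is at most $(z_{1-\alpha/2p}+b)\|\sigma\|_q$. The regret for $q>Q$ is thus at most $\kappa r(S)+(\kappa-1)O(\sqrt{\log p})=r(S)+o(1)$.

*Lower bounds.* Let $K=\lceil\log p\rceil$ and $\Lambda=\log(p/2)/(2\log K)$. We use a block design with blocks $J_1,\dots,J_L$, and attach a norm $\phi^{(l)}$ to each block.

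| Family | $L$ | Size of $J_l$ | $\sigma_i$ on $J_l$ | $\phi^{(l)}$ |
|---|---|---|---|---|
| $\mathcal F_{\rm sym}$ | $\lfloor\Lambda\rfloor$ | $K^{2l}$ | $K^{-l}$ | $\phi_k$ with $k=K^{2l}$ |
| $\mathcal F_L$ | $\lfloor\sqrt\Lambda\rfloor$ | $K^{2Ll}$ | $K^{-l^2}$ | $L^q$ with $q=L/l$ |

The sizes sum to at most $p$. The remaining indices form a block $J_0$. Write $\sigma_J$ for the vector $\sigma$ with its entries outside $J$ set to zero.

In the first row, $\phi^{(l)}(\sigma_{J_l})=K^l$. The other blocks $J_j$, $j\ge1$, contribute at most $\sum_{j<l}K^j+K^{2l}K^{-l-1}\le3K^{l-1}$. In the second row, $\phi^{(l)}(\sigma_{J_j})=K^{l^2-(j-l)^2}$. In both cases, if the standard errors on $J_0$ are small enough,
$$\phi^{(l)}(\sigma_{J_l^c})\le\frac5K\,\phi^{(l)}(\sigma_{J_l}),\qquad1\le l\le L.\tag{10}$$

Fix $\delta>0$. For large $p$ we have $F(z_*+\delta)F(\sqrt{\log p})^L>1-\alpha$. Choose $\varrho$ so close to $1$ that, for each $l\ge1$, the vector equal to $z_*+\delta$ on $J_l$ and to $\sqrt{\log p}$ elsewhere belongs to $\mathcal T$. Lemma A and (10) then give
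$$\inf_{U'}\phi^{(l)}(c(U'))\le\Big(z_*+\delta+b+\frac{5(\sqrt{\log p}+b)}K\Big)\phi^{(l)}(\sigma_{J_l}).$$

Now let $U\in G$, and let $t$ be associated with it by Lemma A. Independence of the blocks gives $\prod_{l=1}^LF(\min_{i\in J_l}t_i)\ge1-\alpha$. So for some $l$, every cut-off in $J_l$ is at least $s(L)$, and $\phi^{(l)}(c(U))\ge(s(L)+b)\,\phi^{(l)}(\sigma_{J_l})$. For large $p$, the regret of $U$ is therefore at least
$$\frac{s(L)-z_*-\delta-5(\sqrt{\log p}+b)/K}{1+5/K}=\sqrt{2\log L}-z_*-\delta+o(1).$$
Finally, $\sqrt{2\log L}$ equals $\sqrt{2\log\log p}+o(1)$ in the first row and $\sqrt{\log\log p}+o(1)$ in the second. Since $\delta$ is arbitrary, the proof is complete. □

**Proof (Proposition 3)** We use block designs with unit standard errors, $p$ large and $\varrho$ close enough to $1$.

For the max-$t$ transformation, take $k=\lfloor p/\log p\rfloor$ singletons and one block of size $p-k$. Then $\tau\ge s(k)=(1-o(1))\sqrt{2\log p}$. The vector equal to $2\sqrt{\log p}$ on the singletons and to $z_*+1$ elsewhere is in $\mathcal T$, and its mean is $O(1)$. So the $L^1$ regret is at least $\tau-O(1)$. This also covers $U_\infty$, whose cut-offs are all at most $\tau$ by optimality and hence all equal to $\tau$.

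For $q<\infty$, take the blocks $\{1\}$ and $\{2,\dots,p\}$. Let $t$ be associated with $U_q$, and put $a=1-F(t_1)$. For $j\ge2$ we have $F(t_j)\ge(1-\alpha)/(1-a)\ge1-\alpha+a/2$. Since $F'\le1$, this gives $t_j\ge z_*+a/2$. The vector $(2\sqrt{\log p},\,z_*+1/p,\dots,z_*+1/p)$ is in $\mathcal T$, so optimality implies
$$(p-1)\big[(z_*+b+a/2)^q-(z_*+b+1/p)^q\big]\le(2\sqrt{\log p}+b)^q.$$
Thus $a=O((\log p)^{q/2}/p)$, and $t_1\ge(1-o(1))\sqrt{2\log p}$. The constant vector $z_{1-\alpha/4}$ is also in $\mathcal T$. The $L^\infty$ regret is therefore at least $t_1-z_{1-\alpha/4}$. □

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6(2), 170–176.

Aurenhammer, F., F. Hoffmann, and B. Aronov (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* 20(1), 61–76.

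Azar, Y., L. Epstein, Y. Richter, and G. J. Woeginger (2004). All-norm approximation algorithms. *Journal of Algorithms* 52(2), 120–133.

Barchiesi, M. and V. Julin (2020). Symmetry of minimizers of a Gaussian isoperimetric problem. *Probability Theory and Related Fields* 177, 217–256.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30(2), 207–216.

Cover, T. M. (1991). On the competitive optimality of Huffman codes. *IEEE Transactions on Information Theory* 37(1), 172–174.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, pp. 156–163. Springer.

Freyberger, J. and Y. Rai (2018). Uniform confidence bands: characterization and optimality. *Journal of Econometrics* 204(1), 119–130.

Goel, A. and A. Meyerson (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44(4), 301–323.

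Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49(3), 885–899.

Montiel Olea, J. L. and M. Plagborg-Møller (2019). Simultaneous confidence bands: theory, implementation, and an application to SVARs. *Journal of Applied Econometrics* 34(1), 1–17.

Rosset, S., R. Heller, A. Painsky, and E. Aharoni (2018). Optimal and maximin procedures for multiple testing problems. arXiv:1804.10256.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23(3), 175–186.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62(318), 626–633.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Annals of Mathematical Statistics* 43(2), 398–411.

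Tardivel, P. J. C., R. Servien, and D. Concordet. Non-asymptotic active set properties of lasso-type estimators in small-dimension. Preprint.
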